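# THE LIMIT LAWS OF STANDARDIZED SAMPLE MEANS UNDER MARTINGALE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

For two random samples that jointly form a martingale difference sequence, we determine every possible limit law of the standardized sample means and give a necessary and sufficient condition for convergence. Unless the standardized populations coincide up to sign, an extension of Mehler's formula puts the limit laws in one-to-one correspondence with measurable correlation functions on the plane. We also identify all limit laws of $k$ sample means and of martingales with bounded increments.

**1. Introduction and Results.** The Central Limit Theorem (CLT, hereinafter) fixes the limit of each of two standardized sample means. This paper finds what their joint limit can be. We standardize the observations at the outset, write $X_j=(X_{1,j},X_{2,j})$, and abbreviate independent and identically distributed to iid. Assume that

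$$\text{for each } i,\ \{X_{i,j}:j\ge1\}\text{ is iid with law }F_i,\text{ mean }0\text{ and variance }1,\tag{1}$$

$$\{X_j\}\text{ is adapted to a filtration }\{\mathcal F_j\}\text{ and }E(X_j\mid\mathcal F_{j-1})=0.\tag{2}$$

The vector of standardized sample means is

$$Y_n=n^{-1/2}(X_1+\dots+X_n),\qquad Y_0=0.\tag{3}$$

Let $\gamma$ be the bivariate standard Normal law. For independent $X_j$, Majumdar and Majumdar (2017, Theorem 1) show that the means converge to $\gamma$ exactly when the Cesàro means of the correlations $E(X_{1,j}X_{2,j})$ tend to 0. Their Remark 5 asks what happens for martingale differences. We answer by solving the central limit problem under (1) and (2). Throughout, a *limit law* is a limit in distribution of the whole sequence. Let $\mathcal L$ be the set of all limit laws of $Y_n$ under (1) and (2), with $F_1,F_2$ fixed.

The correlations of the couplings of $F_1$ and $F_2$ fill an interval $[\rho_-,\rho_+]$ with $\rho_-<0<\rho_+$. It lies inside $(-1,1)$ unless $F_2$ equals $F_1$ or its reflection. For a Borel *function* $\rho:\mathbb R^2\to[-1,1]$, consider the following equation for a measure $\mu$:

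$$\int\mathcal A_\rho g\,d\mu=0\ \text{ for all }g\in C_c^\infty,\qquad \mathcal A_\rho g=\Delta g+2\rho\,\partial_1\partial_2g-x\cdot\nabla g.\tag{4}$$

Let $\{H_{m,n}:m,n\ge0\}$ be the orthonormal Hermite basis of $L^2(\gamma)$. Define a contraction $R$ of $L^2(\gamma)$ by

$$RH_{m-1,n-1}=\frac{2\sqrt{mn}}{m+n}H_{m,n},\qquad m,n\ge1.\tag{5}$$

**Theorem 1** (a) A probability measure belongs to $\mathcal L$ if and only if it satisfies (4) for some Borel $\rho:\mathbb R^2\to[\rho_-,\rho_+]$. Every such law is attained with each $X_{i,j}$ independent of $\mathcal F_{j-1}$.

(b) Let $\rho$ be Borel with $|\rho|\le r$, where $0<r<1$. Exactly one probability measure $\mu_\rho$ satisfies (4). Its density with respect to $\gamma$ is the $L^2(\gamma)$-convergent series

$$f_\rho=1+R\rho+R(\rho R\rho)+R(\rho R(\rho R\rho))+\cdots.\tag{6}$$

This density is positive almost everywhere, and it determines $\rho$ almost everywhere.

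(c) For such $\rho$,

$$\int f_\rho^2\,d\gamma\le\frac1{1-r^2},\qquad\int f_\rho^p\,d\gamma\le C(p,r)<\infty\quad\text{for }1\le p<1+\frac1r.\tag{7}$$

Neither the first bound nor the range of $p$ can be improved.

(d) If $[\rho_-,\rho_+]\subset(-1,1)$, then $\rho\mapsto\mu_\rho$ is a bijection from the Borel functions $\mathbb R^2\to[\rho_-,\rho_+]$, modulo Lebesgue null sets, onto $\mathcal L$. In every case, $\mathcal L$ is the weak closure of the laws $\mu_\rho$ with $\rho_-\le\rho\le\rho_+$ and $\sup|\rho|<1$.

**Remark 1** For constant $\rho$, (6) is Mehler's expansion $\sum\rho^nH_{n,n}$ of the bivariate Normal density. In general, $\rho(x)$ is the asymptotic correlation of the next pair of observations when the standardized means stand at $x$. By (7) and Hölder's inequality, $\mu_\rho(E)\le C(a,r)\gamma(E)^a$ for every Borel set $E$ and $0<a<1/(1+r)$. This limits how much the dependence can inflate the probability of any rejection region. //

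The condition for convergence involves weighted Cesàro means of the correlations. For $u\in\mathbb R^2$, with $\imath^2=-1$, let

$$\bar\rho_n(u)=\frac1n\sum_{j=1}^nE\big(X_{1,j}X_{2,j}\,e^{\imath u\cdot Y_{j-1}}\big).\tag{8}$$

**Theorem 2** Under (1) and (2), $Y_n$ converges in distribution if and only if $\bar\rho(u)=\lim_n\bar\rho_n(u)$ exists for every $u$. The limit $\mu$ then has characteristic function

$$\psi(u)=e^{-|u|^2/2}\Big(1-u_1u_2\int_0^1e^{s|u|^2/2}\,\bar\rho(\sqrt s\,u)\,ds\Big),\tag{9}$$

and $\bar\rho(u)=\int e^{\imath u\cdot x}\rho(x)\,d\mu(x)$, with $\rho$ as in Theorem 1(a).

**Remark 2** The unweighted condition $\bar\rho_n(0)\to0$ does not give asymptotic Normality, whatever the populations. Put $N=x\cdot\nabla-\Delta$, and take a nonzero $h\in C_c^\infty$ with $\int h\,d\gamma=0$. Let

$$f=1+\epsilon(x_1-\partial_1)(x_2-\partial_2)h,\qquad\rho=\epsilon(Nh+2h)/(2f).$$

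For small $\epsilon>0$, $\rho$ takes values in $[\rho_-/2,\rho_+/2]$. Comparing Hermite coefficients gives $f=1+R(\rho f)$, so $f=f_\rho$. Thus $f\gamma$ is a non-Normal limit law, and $\bar\rho(0)=\int\rho f\,d\gamma=0$. //

**Remark 3** Unequal sample sizes reduce to (3). Suppose that $Y_n$ converges in distribution to $(Z_1,Z_2)$, and let $n_2\ge n_1\to\infty$ with $n_1/n_2\to\kappa$. The martingale CLT [Hall and Heyde (1980, Theorem 3.2)] applies to $n_2^{-1/2}\sum_{n_1<j\le n_2}X_{2,j}$. It still applies after conditioning on events of $\mathcal F_{n_1}$ whose probabilities stay away from 0. The two standardized means therefore converge to $(Z_1,\sqrt\kappa Z_2+\sqrt{1-\kappa}\,G)$, with $G$ an independent standard Normal variable. //

Theorem 1(a) is a case of a general description of martingale limit laws. Let $K$ be a nonempty compact convex set of symmetric nonnegative definite $d\times d$ matrices, and write $A:B=\operatorname{tr}(AB)$. Let $\mathcal S(K)$ be the set of probability measures $\mu$ on $\mathbb R^d$ for which some Borel $\tau:\mathbb R^d\to K$ satisfies

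$$\int(\tau:\nabla^2g-x\cdot\nabla g)\,d\mu=0\quad\text{for all }g\in C_c^\infty.\tag{10}$$

We call $\tau$ a Stein kernel of $\mu$, although the usual definition tests with all vector fields and (10) uses only gradients. For $\mathbb R^d$-valued $X_j$, introduce the assumptions

$$\{|X_j|^2:j\ge1\}\text{ is uniformly integrable},\tag{11}$$

$$\lim_{m\to\infty}\sup_nE\operatorname{dist}\big(E(Q_{n,m}\mid\mathcal F_n),K\big)=0,\qquad Q_{n,m}=\frac1m\sum_{j=n+1}^{n+m}X_jX_j^{\top}.\tag{12}$$

Condition (12) holds whenever all conditional covariance matrices lie in $K$.

**Theorem 3** (a) The limit laws of $Y_n$ under (2), (11) and (12) are exactly the members of $\mathcal S(K)$. Even if $Y_n$ does not converge, every cluster point of the logarithmic means of its laws lies in $\mathcal S(K)$.

(b) For $k$ samples satisfying (1) and (2), the set of limit laws is $\mathcal S(K_F)$, where $K_F$ consists of the covariance matrices of the couplings of $F_1,\dots,F_k$. Every limit law is attained with each $X_{i,j}$ independent of $\mathcal F_{j-1}$.

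(c) For martingale differences with $|X_j|\le1$, the set of limit laws is $\mathcal S(\{A\ge0:\operatorname{tr}A\le1\})$.

Finally, let $\sigma_1,\sigma_2$ be the population standard deviations before standardization. The two sample pivot is $\widehat W_n=v\cdot Y_n$, where $v=(\sigma_1,-\sigma_2)/(\sigma_1^2+\sigma_2^2)^{1/2}$. Put $\lambda=2\sigma_1\sigma_2/(\sigma_1^2+\sigma_2^2)$. For a centered law $\nu$ on the line, put $t_\nu(x)=\int_{(x,\infty)}y\,d\nu(y)$.

**Proposition 1** Under (1) and (2), the limit laws of $\widehat W_n$ are exactly the centered laws $\nu$ with

$$(1-\lambda\rho_+)\,\nu(dx)\le t_\nu(x)\,dx\le(1-\lambda\rho_-)\,\nu(dx).\tag{13}$$

If $\widehat W_n$ converges in distribution and $\bar\rho_n(0)\to0$, then for $z>0$,

$$\limsup_nP(|\widehat W_n|\ge z)\le\beta(z):=\Big(z\int_0^ze^{(z^2-x^2)/4}\,dx\Big)^{-1}.\tag{14}$$

This bound is best possible when $F_1=F_2$ is symmetric, $\sigma_1=\sigma_2$ and $\beta(z)<1/2$. At the nominal 5% level it is $\beta(1.96)\approx0.132$.

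**Remark 4** The classical martingale CLT assumes that the normalized quadratic variation converges in probability, and yields mixtures of Normal laws [Hall and Heyde (1980, Chapter 3)]. Other limits were known through examples [Alvo, Cabilio, and Feigin (1977)]. The CLT of Peng (2019) evaluates the worst case of $Eg(Y_n)$ when the martingale may be chosen anew for each $n$. It does not identify the limits of a single sequence.

The closest precedents are in continuous time. Madan and Yor (2002) build self-similar martingale diffusions on the line with prescribed marginals. Jaworski and Krzywda (2013) study self-similar planar diffusions with Wiener coordinates under regularity assumptions, and their equation for the copula is a form of (4).

Neumann series are a classical tool for planar elliptic equations with measurable coefficients, and underlie weak uniqueness for planar diffusions [Stroock and Varadhan (1979, Chapter 7)]. The exponent $1+1/r$ is the known local one [Astala, Iwaniec, and Martin (2006)], and the local estimates of Lemma 3 are of the type in Fabes and Stroock (1984). To our knowledge, the identification of the limit laws, the criterion for convergence to each of them, the representation (6) and the global bounds (7) are new. //

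Section 2 contains the proofs. Appendix A.1 collects facts about (4) and (10), and Appendix A.2 states two published results that we use.

**2. Proofs.** We prove Theorem 3 first, then Theorems 1 and 2 and Proposition 1. The proofs of Lemmas 1 to 3 follow these.

<u>Proof of Theorem 3</u> Let $\nu_j$ be the law of $Y_{j-1}$, and let $\Theta_j$ be the matrix-valued measure $E(X_jX_j^\top;Y_{j-1}\in\cdot\,)$. By (2) and (11), $\sup_nE|Y_n|^2<\infty$. Hence the $\nu_j$ are uniformly tight. By (11), the total variations of the $\Theta_j$ are bounded and uniformly tight as well. Write $s_K(\Lambda)=\max_{A\in K}\Lambda:A$.

**Lemma 1** Assume (2), (11) and (12). For $g\in C_c^\infty$, as $j\to\infty$,

$$2j\,[Eg(Y_j)-Eg(Y_{j-1})]=\int\nabla^2g:d\Theta_j-\int x\cdot\nabla g\,d\nu_j+o(1).\tag{15}$$

For every symmetric $\Lambda$ and bounded Lipschitz $\varphi\ge0$,

$$\limsup_n\frac1n\sum_{j=1}^n\Big(\Lambda:\int\varphi\,d\Theta_j-s_K(\Lambda)\int\varphi\,d\nu_j\Big)\le0.\tag{16}$$

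Suppose that $Y_n$ converges to $\mu$. The Cesàro mean of the left side of (15) is

$$2\Big[Eg(Y_n)-\frac1n\sum_{j=1}^nEg(Y_{j-1})\Big],$$

which tends to 0. Let $\Theta$ be any cluster point of the Cesàro means of the $\Theta_j$. By (16) and Lemma A.2, $\Theta=\tau\mu$ for a $K$-valued $\tau$. Then (15) gives (10).

For logarithmic means, average (15) with weights proportional to $1/j$. The left side telescopes and is $O(1/\log n)$. Summation by parts carries (16) over to logarithmic means, so the same argument applies to each cluster point.

The converse requires one infinite sequence that converges to $\mu$, although $\tau$ may be discontinuous and degenerate. The next lemma supplies it.

**Lemma 2** Let $\mu\in\mathcal S(K)$ and let $L:\mathbb R^k\to\mathbb R^d$ be linear. For each $A\in K$, let $\pi_A$ be a centered law on $\mathbb R^k$ under which $Lx$ has covariance $A$. Assume that $|x|^2$ is uniformly integrable over $\{\pi_A\}$. Then there are an adapted sequence $\{X_j\}$ and random vectors $U_n$ of law $\mu$ such that the conditional law of $X_j$ given $\mathcal F_{j-1}$ is always one of the $\pi_A$, and $E|LY_n-U_n|^2\to0$.

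Take $L$ to be the identity. The choice $\pi_A=\mathcal N(0,A)$ completes (a).

In (c), the conditional covariances have trace at most 1, so (a) gives necessity. Conversely, let $A$ have orthonormal eigenvectors $e_i$ and eigenvalues $a_i$. Let $\pi_A$ put mass $a_i/2$ at each of $\pm e_i$ and the remaining mass at 0, and apply Lemma 2.

In (b), the couplings form a weakly compact convex set over which $|x|^2$ is uniformly integrable. So $K_F$ is compact and convex, and (1) implies (11). To check (12), let $\widehat F_i$ be the empirical law of $X_{i,n+1},\dots,X_{i,n+m}$. Put $D^2=\sum_i\mathcal W_2^2(\widehat F_i,F_i)$, where $\mathcal W_2$ is the quadratic Wasserstein distance. By (1), $ED^2$ does not depend on $n$. It tends to 0 as $m\to\infty$, by the strong law and uniform integrability.

Given the data, draw $Z$ uniformly from $X_{n+1},\dots,X_{n+m}$, and couple each $Z_i$ optimally with a variable $Z_i'$ of law $F_i$. The covariance of $Z'$ lies in $K_F$, and the mean square of $Z-Z'$ is $D^2$. Hence $\operatorname{dist}(Q_{n,m},K_F)\le D(2\sqrt k+D)$ in the Frobenius norm. Jensen's inequality gives (12).

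Conversely, apply Lemma 2 with $\pi_A$ a coupling of covariance $A$. Then $X_{i,j}$ has conditional law $F_i$ given $\mathcal F_{j-1}$, which gives (1), (2) and the stated independence. $\square$

<u>Proof of Theorem 1</u> Part (a) is Theorem 3(b) with $k=2$. We prove (b) and (c) together.

*The series.* The map $f\mapsto R(\rho f)$ has norm at most $r$ on $L^2(\gamma)$. So (6) converges to the unique solution of $f=1+R(\rho f)$. The range of $R$ is orthogonal to the constants. Therefore $\int f_\rho\,d\gamma=1$ and $\|f_\rho\|_2^2\le1+r^2\|f_\rho\|_2^2$, which is the first bound in (7).

We have $NH_{m,n}=(m+n)H_{m,n}$ and $\partial_1\partial_2H_{m,n}=\sqrt{mn}\,H_{m-1,n-1}$. Comparing Hermite coefficients gives $R^*Ng=2\partial_1\partial_2g$ when $g$ is a polynomial or lies in $C_c^\infty$. For such $g$ and every $f\in L^2(\gamma)$,

$$\int(\mathcal A_\rho g)f\,d\gamma=-\big\langle Ng,\;f-R(\rho f)\big\rangle_{L^2(\gamma)}.\tag{17}$$

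Since $\langle Ng,1\rangle=0$, the signed measure $f_\rho\gamma$ satisfies (4).

*Nonnegativity.* If $\rho$ is smooth, Lemma A.3 gives $f_\rho\ge0$. In general, take smooth $\rho_n$ with $|\rho_n|\le r$ and $\rho_n\to\rho$ almost everywhere. Subtracting the two fixed point equations gives

$$\|f_{\rho_n}-f_\rho\|_2\le(1-r)^{-1}\|(\rho_n-\rho)f_\rho\|_2\to0.\tag{18}$$

Thus $\mu_\rho=f_\rho\gamma$ is a probability measure.

*Uniqueness.* Let a probability measure $\mu$ satisfy (4). Take independent $Z\sim\mu$ and $G\sim\gamma$. For $0<\theta<1$, let $\mu^\theta$ be the law of $Z^\theta=\theta Z+\sqrt{1-\theta^2}\,G$. Using (4) in $Z$ and Gaussian integration by parts in $G$,

$$E[Z^\theta\cdot\nabla g(Z^\theta)]=E[\Delta g(Z^\theta)+2\theta^2\rho(Z)\,\partial_1\partial_2g(Z^\theta)].$$

Hence $\mu^\theta$ satisfies (4) with the function

$$\rho^\theta(x)=\theta^2E(\rho(Z)\mid Z^\theta=x).\tag{19}$$

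This function is smooth, being a ratio of Gaussian convolutions. The measure $\mu^\theta-f_{\rho^\theta}\gamma$ has total mass 0, so it vanishes by Lemma A.3. The densities of the $\mu^\theta$ are therefore bounded in $L^2(\gamma)$. Letting $\theta\to1$ shows that $\mu=f\gamma$ with $f\in L^2(\gamma)$.

By Lemma A.1, (4) extends to polynomials. Then (17) shows that $f-R(\rho f)$ is constant. The constant is 1, so $f=f_\rho$.

*Positivity and higher integrability.* Let $w$ be the Lebesgue density of $\mu_\rho$, and let $B(z,s)$ be the open disc of center $z$ and radius $s$.

**Lemma 3** For $2\le p<1+1/r$ and $0<s\le1/(1+|z|)$,

$$\Big(s^{-2}\int_{B(z,s)}w^p\,dx\Big)^{1/p}\le C(p,r)\,s^{-2}\mu_\rho(B(z,3s)).\tag{20}$$

For every $z$ and $s_0>0$,

$$\mu_\rho(B(z,3s))\le C(r,z,s_0)\,\mu_\rho(B(z,s)),\qquad0<s\le s_0.\tag{21}$$

By (21), every disc has positive mass. Suppose that $z$ is a Lebesgue density point of $\{w=0\}$. The Cauchy–Schwarz inequality and (20) with $p=2$ give $\mu_\rho(B(z,s))=o(\mu_\rho(B(z,3s)))$ as $s\to0$. This contradicts (21), so $f_\rho>0$ almost everywhere.

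For the second bound in (7), we may take $p\ge2$. Since $p<1+1/r$, we can choose $c$ with

$$\frac{p-1}{2p}<c<\frac1{2(1+r)}.$$

Put $s=1/(1+|z|)$. On $B(z,3s)$, $|x|^2$ differs from $|z|^2$ by at most 15. Lemma A.1 therefore gives $\mu_\rho(B(z,3s))\le Ce^{-c|z|^2}$. By (20),

$$\int_{B(z,s)}f_\rho^p\,d\gamma\le C(1+|z|)^{2p-2}\exp\Big\{\Big(\frac{p-1}2-pc\Big)|z|^2\Big\}.$$

The annulus $n\le|x|\le n+1$ is covered by $O((1+n)^3)$ such discs with centers in it. Summing over $n$ proves (7).

For $\rho\equiv r$, we have $\|f_\rho\|_2^2=\sum_{n\ge0} r^{2n}$, so the first bound is attained. Here $\mu_\rho$ is Normal with variance $1+r$ along the diagonal. Hence $\int f_\rho^p\,d\gamma=\infty$ once $p/(1+r)\le p-1$, that is, once $p\ge1+1/r$.

*Recovery of $\rho$.* Let a probability measure $\mu$, with characteristic function $\psi$, satisfy (4) with $|\rho|\le1$. Lemma A.1 allows $g(x)=e^{\imath u\cdot x}$, which gives

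$$2u_1u_2\int e^{\imath u\cdot x}\rho\,d\mu=-|u|^2\psi(u)-u\cdot\nabla\psi(u).\tag{22}$$

By continuity in $u$, $\mu$ determines the measure $\rho\mu$. Together with positivity, this completes (b).

The first assertion of (d) follows from (a) and (b). For the second, $\mathcal L$ is closed by (a) and Lemma A.2. Each $\mu\in\mathcal L$ is the limit of the laws $\mu^\theta$. By (19), $\rho^\theta$ takes values in $[\theta^2\rho_-,\theta^2\rho_+]$, so these laws have the required form. $\square$

<u>Proof of Theorem 2</u> Suppose that $Y_n$ converges to $\mu$. By the proof of Theorem 3, every cluster point of the Cesàro means of the $\Theta_j$ has off-diagonal entry $\rho\mu$, where (4) holds. By (22), this entry is the same for all cluster points. Hence $\bar\rho_n(u)\to\int e^{\imath u\cdot x}\rho\,d\mu$.

Conversely, suppose that the limits in (8) exist. Fix $u$, and put

$$b_j(y)=E\big[((u\cdot X_j)^2-|u|^2)\,e^{\imath y\cdot Y_{j-1}}\big].$$

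These functions are uniformly bounded and uniformly equicontinuous, by (11) and tightness. Apply (16) with $\Lambda=\pm\operatorname{diag}(1,0)$ and $\pm\operatorname{diag}(0,1)$, and use linearity in $\varphi$. The terms containing $X_{i,j}^2-1$ then have Cesàro limit 0. So $b_j(y)$ has Cesàro limit $2u_1u_2\bar\rho(y)$.

For $0\le j\le n$, let $a_j=E\exp\{\imath u\cdot(X_1+\dots+X_j)/\sqrt n\}$. By Taylor's formula, (2) and (11), uniformly in $1\le j\le n$,

$$a_j=\Big(1-\frac{|u|^2}{2n}\Big)a_{j-1}-\frac1{2n}\,b_j\Big(\sqrt{\tfrac{j-1}n}\,u\Big)+o(1/n).$$

Solving this recursion gives

$$a_n=e^{-|u|^2/2}-\frac1{2n}\sum_{j=1}^ne^{-(1-j/n)|u|^2/2}\,b_j\Big(\sqrt{\tfrac{j-1}n}\,u\Big)+o(1).$$

Divide the range $[0,1]$ of $j/n$ into $m$ equal intervals. On each, freeze the exponential weight and the argument of $b_j$. Let $n\to\infty$ using the Cesàro limits, and then $m\to\infty$ using equicontinuity. This shows that $a_n=Ee^{\imath u\cdot Y_n}$ tends to (9). Since $E|Y_n|^2=2$, the laws are tight, and convergence in distribution follows. $\square$

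<u>Proof of Proposition 1</u> The variables $v\cdot X_j$ satisfy (2), (11) and (12) with $K=[1-\lambda\rho_+,1-\lambda\rho_-]$. By Theorem 3(a), and Lemma 2 with $Lx=v\cdot x$, the limit laws of $\widehat W_n$ form $\mathcal S(K)$.

Members of $\mathcal S(K)$ are centered with finite variance, by Lemma A.1. For centered $\nu$, we have $t_\nu\ge0$ and $\int t_\nu\,dx=\int x^2d\nu$. Also $\int xg'\,d\nu=\int g''t_\nu\,dx$ for $g\in C_c^\infty$. Thus (10) says that the finite measure $\tau\nu-t_\nu\,dx$ has second derivative 0, which forces it to vanish. So membership in $\mathcal S(K)$ is equivalent to (13).

By (13), $\nu(dx)\ge t_\nu(x)\,dx/2$. For $0\le x<z$ this gives

$$t_\nu(x)\ge z\,\nu[z,\infty)+\tfrac12\int_x^zy\,t_\nu(y)\,dy.$$

Iterating, $t_\nu(x)\ge z\,\nu[z,\infty)e^{(z^2-x^2)/4}$. Integrate this and its mirror image on $(-z,0)$ to get $\nu(|x|\ge z)\le\beta(z)\int x^2d\nu$. Since $E\widehat W_n^2=1-\lambda\bar\rho_n(0)\to1$, we have $\int x^2d\nu\le1$. The Portmanteau Theorem gives (14).

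In the symmetric case, $K=[0,2]$. Take $z'>z$ with $\beta(z')<1/2$. Let $t$ be the probability density on $(-z',z')$ proportional to $e^{-x^2/4}$. Let $\nu$ have density $t/2$, atoms of mass $\beta(z')/2$ at $\pm z'$, and its remaining mass at 0. Then $t_\nu=t$ almost everywhere, so $\nu$ satisfies (13) and has variance 1. For the samples from Lemma 2, $E\widehat W_n^2\to1$, so $\bar\rho_n(0)\to0$. Moreover, $\liminf_nP(|\widehat W_n|>z)\ge\beta(z')$. Let $z'\downarrow z$. $\square$

<u>Proof of Lemma 1</u> We have

$$Y_j-Y_{j-1}=j^{-1/2}X_j-\big((2j)^{-1}+O(j^{-2})\big)Y_{j-1}.$$

Expand $g$ to second order about $Y_{j-1}$. The term $X_j\cdot\nabla g(Y_{j-1})$ has mean 0 by (2). The second order terms that contain $Y_{j-1}$ as a factor have mean $O(j^{-3/2})$. The mean of the remainder is at most

$$Cj^{-1}E\big[|X_j|^2\min(1,|X_j|/\sqrt j)\big]+O(j^{-2})$$

in absolute value, which is $o(1/j)$ by (11). This proves (15).

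Fix $m$. For $n<j\le n+m$, (11) gives $E[(1+|X_j|^2)|\varphi(Y_{j-1})-\varphi(Y_n)|]\to0$ as $n\to\infty$. The average of the summands in (16) over this block is therefore

$$E\big[\varphi(Y_n)\{\Lambda:E(Q_{n,m}\mid\mathcal F_n)-s_K(\Lambda)\}\big]+o(1).$$

The expectation is at most $\|\varphi\|_\infty|\Lambda|$ times the supremum in (12). Average over consecutive blocks, and then let $m\to\infty$. $\square$

<u>Proof of Lemma 2</u> We construct an auxiliary martingale with exactly the desired marginals and make the sample sums follow it. The covariances are read from the auxiliary process, so approximation errors never feed back into them.

Let $\tau$ be a kernel of $\mu$, and let $P_t$ be the image of $\mu$ under $x\mapsto\sqrt t\,x$. Applying (10) to $g(\sqrt t\,\cdot)$ gives

$$\frac d{dt}\int g\,dP_t=\frac12\int\tau(x/\sqrt t):\nabla^2g(x)\,dP_t(x).$$

Apply Lemma A.4 on each interval $[n,n+1]$, and join the solutions through their conditional laws given the starting point. We obtain a continuous martingale $M$ on $[0,\infty)$ with $M_t\sim P_t$ and $d\langle M\rangle_t=\tau(U_t)\,dt$. Here $U_t=M_t/\sqrt t$ has law $\mu$. On an extension of the space,

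$$M_t=\int_0^t\tau^{1/2}(U_s)\,dW_s,$$

where $W$ is a Brownian motion for a filtration $\{\mathcal G_t\}$.

For $l\ge0$, put $n_l=l^2$, $m_l=2l+1$ and $\xi_l=m_l^{-1/2}(W_{n_{l+1}}-W_{n_l})$. Fix any $A_0\in K$. For $l\ge1$, let $A_l$ be the first point nearest to $\tau(U_{n_l})$ in a fixed finite $1/l$-net of $K$.

For $n_l\le s\le n_{l+1}$ and $l\ge1$, both $U_s$ and $U_{n_l}$ have law $\mu$, and $E|U_s-U_{n_l}|^2=O(1/l)$. Approximating $\tau^{1/2}$ in $L^2(\mu)$ by Lipschitz functions shows that $E|\tau^{1/2}(U_s)-A_l^{1/2}|^2\to0$ as $l\to\infty$, uniformly in such $s$. By the Itô isometry,

$$E\big|M_{n_{l+1}}-M_{n_l}-\sqrt{m_l}\,A_l^{1/2}\xi_l\big|^2=o(m_l).\tag{23}$$

For iid $Z_1,\dots,Z_m$ of law $\pi_A$, the $\mathcal W_2$ distance between the law of $m^{-1/2}\sum LZ_j$ and $\mathcal N(0,A)$ tends to 0 uniformly in $A$. Indeed, along any convergent sequence of matrices, the Lindeberg CLT applies and the second moments converge. We can therefore couple $(Z_1,\dots,Z_m)$ with a standard Normal vector $\xi$ so that

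$$E\Big|m^{-1/2}\sum_{j=1}^mLZ_j-A^{1/2}\xi\Big|^2\le\delta_m,\tag{24}$$

where $\delta_m\to0$ does not depend on $A$. Realize this coupling as $(Z_1,\dots,Z_m)=\Psi_{A,m}(\xi,V)$, with $V$ uniform and independent of $\xi$.

Take iid uniform variables $V_l$ independent of $\mathcal G_\infty$, and define

$$(X_{n_l+1},\dots,X_{n_{l+1}})=\Psi_{A_l,m_l}(\xi_l,V_l).$$

This is measurable because $A_l$ takes finitely many values. Let $\mathcal H_l=\mathcal G_{n_l}\vee\sigma(V_0,\dots,V_{l-1})$. Given $\mathcal H_l$, the $l$th block is iid with law $\pi_{A_l}$, and it is $\mathcal H_{l+1}$-measurable. Hence the required conditional laws hold for the filtration

$$\mathcal F_j=\mathcal H_l\vee\sigma(X_{n_l+1},\dots,X_j),\qquad n_l\le j<n_{l+1}.$$

The block errors $\sum_{n_l<j\le n_{l+1}}LX_j-(M_{n_{l+1}}-M_{n_l})$ are martingale differences for $\{\mathcal H_l\}$. By (23) and (24), their second moments are $o(m_l)$. So $E|\sum_{j\le n_l}LX_j-M_{n_l}|^2=o(n_l)$. An incomplete block has second moment $O(l)$ for both processes. Therefore $E|LY_n-U_n|^2\to0$. $\square$

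<u>Proof of Lemma 3</u> By (18) and Fatou's lemma, it suffices to prove (20) for smooth $\rho$. Then $w$ is smooth by elliptic regularity. Put $\tilde w(y)=w(z+sy)$ and $\tilde\rho(y)=\rho(z+sy)$. By (4),

$$\Delta\tilde w+2\partial_1\partial_2(\tilde\rho\tilde w)+\operatorname{div}(b\tilde w)=0,\qquad b(y)=s(z+sy),$$

and $|b|\le4$ on $B(0,3)$. Let $\eta$ be a smooth cutoff supported in that disc, and put $h=\eta\tilde w$. The product rule gives

$$(\Delta-1)h+2\partial_1\partial_2(\tilde\rho h)=\operatorname{div}F+G,\qquad|F|+|G|\le C_\eta\,\tilde w\,1_{\operatorname{supp}\eta}.$$

No derivative of $\tilde\rho$ enters $F$ or $G$. Let $J=(\Delta-1)^{-1}$, and let $T$ be the operator of Lemma A.5, so that $2\partial_1\partial_2=T\Delta$. Applying $J$ gives

$$h+T(\tilde\rho h)=J(\operatorname{div}F+G)-TJ(\tilde\rho h).$$

The convolution kernels of $J$ and $\nabla J$ lie in $L^a(\mathbb R^2)$ for $1\le a<2$. By Young's inequality, both operators map $L^{q_1}$ to $L^{q_2}$ when $0\le1/q_1-1/q_2<1/2$. If also $1+r<q_2<1+1/r$, then $r\|T\|_{q_2}<1$ by Lemma A.5. We can then absorb $T(\tilde\rho h)$ to obtain

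$$\|\eta\tilde w\|_{q_2}\le C\|\tilde w\|_{L^{q_1}(\operatorname{supp}\eta)}.$$

Choose $q\in(1+r,2)$ with $1/q-1/p<1/2$. Use this estimate with exponents $(1,q)$ to pass from $B(0,3)$ to $B(0,2)$. Use it again with $(q,p)$ to pass to $B(0,1)$. Rescaling gives (20).

For (21), let $0<s\le6s_0$ and $\phi(x)=(1-|x-z|^2/s^2)_+$. The function $\phi^3$ lies in $C_c^2$. The matrix of second order coefficients of $\mathcal A_\rho$ is at least $(1-r)I$, so differentiation gives

$$s^2\mathcal A_\rho(\phi^3)\ge24(1-r)\phi-C\phi^2.$$

By (4) and Lemma A.1, $\int\phi\,d\mu_\rho\le C_1\int\phi^2d\mu_\rho$ for some $C_1=C_1(r,z,s_0)\ge1$. Put $\epsilon=1/(2C_1)$. Since $\phi^2\le\epsilon\phi+1_{\{\phi>\epsilon\}}$,

$$\tfrac\epsilon2\,\mu_\rho(\phi>\epsilon/2)\le\int\phi\,d\mu_\rho\le2C_1\,\mu_\rho(\phi>\epsilon).$$

The two sets are discs about $z$ whose radii have a fixed ratio greater than 1. Iterating a fixed number of times gives (21). $\square$

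**Remark 5** The one-to-one correspondence has two limits. First, uniqueness can fail when $|\rho|$ reaches 1. For a standard Normal variable $G$, the laws of $(G,G)$ and $(G,-G)$ both satisfy (4) with $\rho=\operatorname{sgn}(x_1x_2)$. Second, for three samples the law does not determine the kernel. Let $\phi_3$ be the standard Normal density on $\mathbb R^3$, and let $h\in C_c^\infty$ have small derivatives. The matrix with unit diagonal, $\tau_{12}=\partial_3h/\phi_3$, $\tau_{13}=-\partial_2h/\phi_3$ and $\tau_{23}=0$ is a kernel of the standard Normal law. Theorem 3 holds in both situations. Limits along subsequences are not described here. //

**A.1. Facts about the Stein identity.**

**Lemma A.1** Let a probability measure $\mu$ satisfy (10) with $0\le\tau\le bI$, where $b>0$. Then $\int e^{c|x|^2}d\mu\le C(b,c,d)$ for $0<c<1/(2b)$. Moreover, (10) holds for every $g\in C^2$ that grows at most polynomially together with its first two derivatives.

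<u>Proof of Lemma A.1</u> Write $\mathcal A=\tau:\nabla^2-x\cdot\nabla$ and $V=e^{c|x|^2}$. Then

$$\mathcal AV\le\big(2cbd-2c(1-2cb)|x|^2\big)V\le C-V.$$

Let $\chi$ be smooth, concave and eventually constant, with $0\le\chi'\le1$. Then $\chi(V)$ differs from a member of $C_c^\infty$ by a constant, and $\mathcal A\chi(V)\le C-\chi'(V)V$. So $\int\chi'(V)V\,d\mu\le C$. Let $\chi'\uparrow1$. The second assertion follows by truncation and mollification. $\square$

**Lemma A.2** Let $\mu$ be a probability measure and $\Theta$ a finite measure with symmetric matrix values. Suppose that $\Lambda:\int\varphi\,d\Theta\le s_K(\Lambda)\int\varphi\,d\mu$ for all symmetric $\Lambda$ and bounded Lipschitz $\varphi\ge0$. Then $\Theta=\tau\mu$ for a Borel $K$-valued $\tau$. Consequently, $\mathcal S(K)$ is weakly closed.

<u>Proof of Lemma A.2</u> The hypothesis says that $\Lambda:\Theta\le s_K(\Lambda)\mu$ as measures. Using $\pm\Lambda$ shows that $\Theta$ has a density $\tau$ with respect to $\mu$. Off one null set, $\Lambda:\tau\le s_K(\Lambda)$ for all rational $\Lambda$, and so $\tau\in K$.

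If $\mu_n\to\mu$ have $K$-valued kernels $\tau_n$, the measures $\tau_n\mu_n$ have a weak cluster point $\Theta$. It satisfies the hypothesis, and (10) passes to the limit. $\square$

**Lemma A.3** Let $\rho$ be smooth with $|\rho|\le r<1$. Every finite signed measure satisfying (4) is either nonnegative or nonpositive.

<u>Proof of Lemma A.3</u> This is the standard argument by Kato's inequality. By elliptic regularity, the measure has a smooth integrable density $w$ with $\mathcal A_\rho^*w=0$. Apply the chain rule to smooth convex approximations of $|w|$. In the limit, $\mathcal A_\rho^*|w|$ is a nonnegative distribution, hence a measure $m$.

Take $\chi\in C_c^\infty$ with $\chi\ge0$ and $\chi=1$ on the unit disc, and put $\chi_n=\chi(\cdot/n)$. The functions $\mathcal A_\rho\chi_n$ are uniformly bounded and vanish on $B(0,n)$. Hence $\int\chi_n\,dm=\int|w|\mathcal A_\rho\chi_n\,dx\to0$, and $m=0$.

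Thus $w^+=(w+|w|)/2$ is a nonnegative solution, and it is smooth by elliptic regularity. By the strong maximum principle, it is either everywhere positive or identically 0. $\square$

**A.2. Results quoted from the literature.**

**Lemma A.4** (*Superposition principle*) [Figalli (2008, Theorem 2.6); Trevisan (2016, Theorem 2.5)] Let $a(t,x)$ be bounded, Borel and symmetric nonnegative definite. Let $\{P_t\}$ be a weakly continuous curve of probability measures on $\mathbb R^d$, indexed by a compact interval, that solves $\partial_tP_t=\frac12\sum_{i,j}\partial_i\partial_j(a_{ij}P_t)$ in the sense of distributions. Then the martingale problem for $\frac12a:\nabla^2$ has a solution on continuous paths with marginals $P_t$.

**Lemma A.5** [Nazarov and Volberg (2004); Bañuelos and Méndez-Hernández (2003)] For $1<q<\infty$, the Fourier multiplier $T$ with symbol $2\xi_1\xi_2/|\xi|^2$ has norm at most $\max\{q-1,1/(q-1)\}$ on real $L^q(\mathbb R^2)$.
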